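# Continuous Monotone Maps on Separable Banach Spaces: Approximation, Selection and Extension

Claude

*Autonomous unpublished manuscript*

We prove that every maximal monotone multifunction on a separable Banach space, reflexive or not, is the norm × weak\* graph limit of a sequence of everywhere defined, norm-to-norm continuous monotone maps, and that it has continuous monotone approximate selections on the interior of its domain. For monotone multifunctions with bounded range on such a space, we use the conjugate of the Fitzpatrick function to characterize those that extend to a continuous monotone map on the whole space.

## Introduction

On a suitably renormed reflexive Banach space, a maximal monotone multifunction $S$ can be studied through its Yosida approximants $(S^{-1}+\lambda J^{-1})^{-1}$, where $J$ is the duality map (see Brezis–Crandall–Pazy [3]). These are monotone, single–valued, everywhere defined and continuous. Without reflexivity the construction breaks down, because $S+J$ need not be surjective. Even the density of the range of $S(\cdot+z)+J$ for all $z$ holds only when $S$ is of type (NI) (see Gossez [11] and Marques Alves–Svaiter [13, Theorem 3.6]).

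Fitzpatrick and Phelps [10] took up the approximation problem in general Banach spaces, using approximants that have bounded range but are still multivalued. Their work led to the classes (FP) and (FPV), which Simons [17] related to several others by means of the Fitzpatrick function. It is now known that a general maximal monotone multifunction can behave much worse than the members of these classes. Yang [19] has disproved Rockafellar's sum conjecture, and Boţ [2] has given an explicit multifunction that is not of type (FPV), which answers [17, Problem 7.6].

We show here that, on a separable space, approximation by continuous monotone maps requires neither a special class nor a special norm. Let $E$ be a separable Banach space. "Continuous" will always refer to the norm topologies of $E$ and $E^*$. There are three main results.

**Approximation** (Theorem 5.1). For every maximal monotone $S\colon E\rightrightarrows E^*$, there are continuous monotone maps $T_n\colon E\to E^*$ whose graphs converge to $G(S)$ in the norm × weak\* sense, and such that $\|T_nx\|\to\operatorname{dist}(0,Sx)$ for all $x\in E$.

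**Selection** (Theorem 6.1). For every monotone $S$ and every $\varepsilon>0$, there is a continuous monotone map $T\colon \operatorname{int}D(S)\to E^*$ such that
$$x\in\operatorname{int}D(S)\ \text{ and }\ (s,s^*)\in G(S)\quad\Longrightarrow\quad\langle x-s,Tx-s^*\rangle\ge-\varepsilon(1+\|x-s\|).$$
If $S$ has bounded range, then $T$ can be defined on all of $E$ and the right side can be replaced by $-\varepsilon$ (Corollary 4.2).

**Extension** (Theorem 7.1). A monotone multifunction $S$ with nonempty bounded range extends to a continuous monotone map on $E$ if, and only if,
$$(x_n)\text{ converges and }\ \varphi_S^@(x_n,x_n^*)-\langle x_n,x_n^*\rangle\to0\quad\Longrightarrow\quad(x_n^*)\text{ converges in norm}.$$
Here $\varphi_S^@$ is the conjugate of the Fitzpatrick function used in [17, Lemma 2.2].

The usual smoothing methods do not give these results. Partitions of unity, as in Cellina [6], produce continuous approximants but destroy monotonicity. Smoothing a convex function fails even for the subdifferential of the norm: if $E^*$ is not separable, as for $\ell^1$, $L^1$ or $C[0,1]$, the required maps cannot be gradients (Remark 4.3).

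Our method is to deform $E\times E^*$ itself. Section 1 fixes the notation. Section 2 introduces a homeomorphism of $E\times E^*$, which we call a *pinch*, that preserves monotonicity and draws part of a monotone set towards a chosen point. In Section 3, we show how an infinite composition of pinches shrinks an almost monotone set to a monotone one. Section 4 applies this to multifunctions with bounded range. From there the paper divides: Sections 5 and 7 both rest on Theorem 4.1, while Section 6 returns to Section 3 with a more careful choice of pinches.

Separability is needed to make do with a sequence of pinches. We do not know whether the three results hold without it.

## 1. The Fitzpatrick function and its conjugate

Throughout, $E$ is a nonzero real Banach space, and $B$ and $B^*$ are the closed unit balls of $E$ and $E^*$. As in [17], $G(S)$, $D(S)$ and $R(S)$ are the graph, domain and range of a multifunction $S$, and $\mathcal M$ is the norm × weak\* topology on $E\times E^*$. For $u=(x,x^*)$ and $v=(y,y^*)$, we write
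$$q(u):=\langle x,x^*\rangle\quad\text{and}\quad\lfloor u,v\rfloor:=\langle x,y^*\rangle+\langle y,x^*\rangle,$$
and we say that $u$ *lies over* $x$. Expanding both sides shows that, for all real $t,\lambda,\mu$,
$$q((1-t)u+tv)=(1-t)q(u)+tq(v)-t(1-t)q(u-v),\tag{1}$$
$$q(\lambda u-\mu v)=\lambda\mu\,q(u-v)+(\lambda-\mu)\big(\lambda q(u)-\mu q(v)\big).\tag{2}$$
A subset of $E\times E^*$ *has bounded range* if its projection on $E^*$ is bounded. The function $q$ is $\mathcal M$–continuous on every such set.

Let $S\colon E\rightrightarrows E^*$ be monotone with $G(S)\ne\emptyset$. We put
$$\psi_S(u):=\sup_{g\in G(S)}[-q(u-g)],\qquad\varphi_S:=\psi_S+q,$$
$$\varphi_S^@(u):=\sup_{v\in E\times E^*}[\lfloor u,v\rfloor-\varphi_S(v)],\qquad\gamma_S:=\varphi_S^@-q.$$
The Fitzpatrick function $\varphi_S$ (see [9]) and its conjugate $\varphi_S^@$ are convex and $\mathcal M$–lower semicontinuous. We need the following facts from [17, Section 1]: $\psi_S\le\gamma_S$, both of these functions vanish on $G(S)$, and $\psi_S\ge0$ if $S$ is maximal monotone. Since conjugation reverses order,
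$$P\text{ is a monotone extension of }S\quad\Longrightarrow\quad\psi_S\le\psi_P\le\gamma_P\le\gamma_S.\tag{3}$$
In particular, $\gamma_S\ge0$. For maximal monotone $S$, the sets $\{\psi_S\le\varepsilon\}$ and $\{\gamma_S\le\varepsilon\}$ are the largest and the smallest of the $\varepsilon$–enlargements studied by Burachik–Svaiter [5].

We call $\rho\colon E\times E^*\to\,]-\infty,\infty]$ *$q$–convex* if $\rho+q$ is convex. Examples are $\psi_S$, $\gamma_S$ and $-q(\cdot-g)$ for fixed $g$. If $\rho$ is $q$–convex and finite at $u$ and $v$, and $0\le t\le1$, then (1) gives
$$\rho((1-t)u+tv)\le(1-t)\rho(u)+t\rho(v)+t(1-t)q(u-v).\tag{4}$$
This is a form of the transportation formula of [4]. Taking $t=\frac12$,
$$S\text{ is maximal monotone}\quad\Longrightarrow\quad q(u-v)\ge-2\psi_S(u)-2\psi_S(v).\tag{5}$$

**Definition 1.1.** A set $G\subset E\times E^*$ is *full* if it is monotone and $\mathcal M$–closed, has bounded range and, for every $x\in E$, the points of $G$ over $x$ form a nonempty convex set.

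**Lemma 1.2.** *Let $C$ be a nonempty weak\* compact convex subset of $E^*$, and $S$ be monotone with $R(S)\subset C$. Then $S$ has a maximal monotone extension $P$ such that $R(P)\subset C$ and $G(P)$ is full.*

**Proof.** Let $P$ be maximal among the monotone extensions of $S$ with range in $C$. The Debrunner–Flor theorem ([7], or [14, Lemma 1.7]) says that, for each $x\in E$, there exists $x^*\in C$ such that $(x,x^*)$ is monotonically related to $G(P)$. Hence $D(P)=E$.

Now let $(x,x^*)$ be any point that is monotonically related to $G(P)$. Testing against a point of $G(P)$ over $x+e$ gives $\langle e,x^*\rangle\le\sup\langle e,C\rangle$ for all $e\in E$. So $x^*\in C$, and $(x,x^*)\in G(P)$. Thus $P$ is maximal monotone. It follows that its values are convex and, since its range is bounded, that its graph is $\mathcal M$–closed. □

In particular, the graph of a maximal monotone multifunction with bounded range is full (compare [17, Theorem 9.2]).

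## 2. Pinching a monotone set

**Definition 2.1.** Let $c\in E\times E^*$ and $\delta>0$. The *pinch* with *centre* $c$ and *threshold* $\delta$ is the map $\Theta$ of $E\times E^*$ into itself defined by
$$\Theta u:=c+\lambda(u)(u-c),\qquad\text{where}\qquad\lambda(u):=\max\Big\{\tfrac12,\ \min\Big\{1,\ \frac{q(u-c)}{\delta}\Big\}\Big\}.$$
We call $\lambda(u)$ the *ratio* of $\Theta$ at $u$. We note that
$$\lambda(u)>\tfrac12\ \Longrightarrow\ q(u-c)\ge\lambda(u)\delta,\qquad\quad\lambda(u)<1\ \Longrightarrow\ q(u-c)\le\lambda(u)\delta.\tag{6}$$

**Lemma 2.2.** *Let $\Theta$ be as above.*

(a) *$\Theta$ is a bijection. Both $\Theta$ and $\Theta^{-1}$ take sets with bounded range to sets with bounded range, and are $\mathcal M$–continuous on such sets.*

(b) *For all $u,v\in E\times E^*$,*
$$q(\Theta u-\Theta v)\ge\lambda(u)\lambda(v)\,q(u-v)+\delta\big(\lambda(u)-\lambda(v)\big)^2.$$

(c) *If $\rho$ is $q$–convex and finite at $u$ and $c$, then*
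$$\rho(\Theta u)\le\lambda(u)\rho(u)+(1-\lambda(u))\big(\rho(c)+\delta\big).$$

(d) *If $G$ is full then so is $\Theta(G)$.*

**Proof.** (a) Since $q(\Theta u-c)=\lambda(u)^2q(u-c)$, the inverse of $\Theta$ is $v\mapsto c+(v-c)/\mu(v)$, where
$$\mu(v):=\max\big\{\tfrac12,\ \min\{1,\ (q(v-c)/\delta)^{1/3}\}\big\}.$$
The remaining assertions follow from these formulae.

(b) Write $\lambda=\lambda(u)$ and $\mu=\lambda(v)$, and apply (2) to $u-c$ and $v-c$. If $\lambda=\mu$, we are done. If $\lambda>\mu$, then (6) gives
$$\lambda q(u-c)-\mu q(v-c)\ge\delta(\lambda^2-\mu^2)\ge\delta(\lambda-\mu),$$
which yields (b). The case $\lambda<\mu$ is symmetric.

(c) By (6), $\lambda(u)(1-\lambda(u))q(u-c)\le(1-\lambda(u))\delta$. Now use (4).

(d) By (a) and (b), $\Theta(G)$ is monotone and $\mathcal M$–closed, and has bounded range. Let $c$ lie over $s$, and fix $x\in E$. For $t\in[\frac12,1]$, let $y_t:=s+(x-s)/t$, and let $\Lambda(t)$ be the set of values of $\lambda$ at the points of $G$ over $y_t$. This is a nonempty subinterval of $[\frac12,1]$. By weak\* compactness, the sets
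$$\{t:\Lambda(t)\cap[t,1]\ne\emptyset\}\quad\text{and}\quad\{t:\Lambda(t)\cap[\tfrac12,t]\ne\emptyset\}$$
are closed. They cover $[\frac12,1]$, and contain $\frac12$ and $1$ respectively. So they have a common point $t$, and then $t\in\Lambda(t)$. If $u\in G$ lies over $y_t$ and $\lambda(u)=t$, then $\Theta u$ lies over $x$.

Finally, suppose that $u,v\in G$ and that $\Theta u$ and $\Theta v$ both lie over $x$. From (b), $\lambda(u)=\lambda(v)$, so $u$ and $v$ lie over the same point. Then $[u,v]\subset G$, and $q(\cdot-c)$ is affine on $[u,v]$. Thus $\lambda$ is constant on $[u,v]$, and $[\Theta u,\Theta v]=\Theta([u,v])\subset\Theta(G)$. □

## 3. Infinite compositions of pinches

Let $\Theta_1,\Theta_2,\dots$ be pinches with centres $c_i$ and thresholds $\delta_i$. The *orbit* of $u\in E\times E^*$ is defined by $u_0:=u$ and $u_i:=\Theta_i^{-1}u_{i-1}$. We write $\lambda_i(u)$ for the ratio of $\Theta_i$ at $u_i$, and put $m_0(u):=1$ and $m_n(u):=\lambda_1(u)\cdots\lambda_n(u)$. By induction,
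$$u=\sum_{i=1}^n\big(m_{i-1}(u)-m_i(u)\big)c_i+m_n(u)u_n.\tag{7}$$
For $A\subset E\times E^*$, let
$$A_\infty:=\{u:\ u_n\in A\text{ for all }n\ge0\}.$$

**Lemma 3.1.** *Suppose that $\kappa\ge0$ and $q(u-v)\ge-\kappa$ for all $u,v\in A$. If $u,v\in A_\infty$ and $m_n(u)\to0$ then, for all $i\ge1$,*
$$q(u-v)\ge4^{1-i}\delta_i\big(\lambda_i(u)-\lambda_i(v)\big)^2.\tag{8}$$

**Proof.** Iterating Lemma 2.2(b),
$$q(u-v)\ge m_n(u)m_n(v)\,q(u_n-v_n)+\sum_{i=1}^nm_{i-1}(u)m_{i-1}(v)\,\delta_i\big(\lambda_i(u)-\lambda_i(v)\big)^2.$$
The first term on the right is at least $-\kappa m_n(u)$, and $m_{i-1}\ge2^{1-i}$. Now let $n\to\infty$. □

The next lemma gives a criterion for $m_n(u)\to0$. It asks only that each point of the orbit be close to some later centre, even though the orbit may have moved by the time that centre is reached.

**Lemma 3.2.** *Suppose that $L\ge0$ and $\delta_i\le q(c_i-c_j)+L\delta_j$ for all $i,j$. Let $u\in E\times E^*$, and suppose that, for every $N\ge0$, there exists $j>N$ such that $q(u_N-c_j)\le\delta_j/4$. Then $m_n(u)\to0$.*

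**Proof.** Write $m_n=m_n(u)$, fix $N$, and choose $j$ as in the hypothesis. Lemma 2.2(c), with $\rho=-q(\cdot-c_j)$, gives
$$q(u_{i-1}-c_j)+L\delta_j\ge\lambda_i(u)\big[q(u_i-c_j)+L\delta_j\big]\qquad(i\ge1).$$
Consequently,
$$m_j\big[q(u_j-c_j)+L\delta_j\big]\le m_N\big[q(u_N-c_j)+L\delta_j\big]\le m_N(L+\tfrac14)\delta_j.$$
Put $\theta:=(4L+1)/(4L+2)\in[\frac12,1[$. If $q(u_j-c_j)>\delta_j/2$, the last display gives $m_j\le\theta m_N$. Otherwise $\lambda_j(u)=\frac12$, and again $m_j\le\theta m_N$. Since $(m_n)$ is nonincreasing and $N$ is arbitrary, $m_n\to0$. □

## 4. Multifunctions with bounded range

In the following theorem the tolerance $\delta$ is allowed to vary, and to vanish. This will be needed in Section 7. For Section 5, a constant $\delta$ is enough.

**Theorem 4.1.** *Let $E$ be separable, $C\subset E^*$ be weak\* compact and convex, and $S$ be maximal monotone with $R(S)\subset C$. Let $f\colon E\to C$ be a selection of $S$, and $\delta\colon E\to[0,\infty[$ be bounded and continuous, with*
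$$x,y\in E\quad\Longrightarrow\quad\delta(x)\le\langle x-y,f(x)-f(y)\rangle+2\delta(y).\tag{9}$$
*Suppose that $f$ is continuous at every point of $Z:=\{x:\delta(x)=0\}$. Then there exists a continuous monotone map $T\colon E\to C$ such that $T=f$ on $Z$ and*
$$x\in E\quad\Longrightarrow\quad\gamma_S(x,Tx)\le\sup\delta.$$

**Proof.** If $Z=E$, take $T=f$. So suppose that $Z\ne E$. Write $g_y:=(y,f(y))$, $d:=\sup\delta$ and $D:=\operatorname{diam}C$, and let
$$A:=\{u\in E\times C:\ \gamma_S(u)\le d,\ \text{ and }\ q(u-g_y)\ge-2\delta(y)\text{ for all }y\in E\}.$$
The set $A$ is $\mathcal M$–closed and contains $G(S)$. By (3) and (5), $q(u-v)\ge-4d$ for all $u,v\in A$.

We first show that
$$y\in Z,\quad(z_k,z_k^*)\in A\quad\text{and}\quad z_k\to y\qquad\Longrightarrow\qquad\|z_k^*-f(y)\|\to0.\tag{10}$$
For $r>0$, let $\omega(r):=\sup\{\|f(t)-f(y)\|:\|t-y\|\le r\}$, so that $\omega(r)\to0$ as $r\to0$. Let $\|e\|=1$ and $t=y+re$. From (9), $\delta(t)\le r\omega(r)$. Hence $\langle z_k-t,z_k^*-f(t)\rangle\ge-2r\omega(r)$, and so
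$$\langle e,z_k^*-f(t)\rangle\le2\omega(r)+D\|z_k-y\|/r.$$
Taking the supremum over $e$ gives $\|z_k^*-f(y)\|\le3\omega(r)+D\|z_k-y\|/r$, which proves (10). In particular, $g_y$ is the only point of $A$ over $y\in Z$.

Choose a sequence $(s_i)$ in $E\setminus Z$, every tail of which is dense in $E\setminus Z$. Let $\Theta_i$ be the pinch with centre $c_i:=g_{s_i}$ and threshold $\delta_i:=\delta(s_i)$. We claim that $\Theta_i(A)\subset A$. Indeed, $\Theta_i$ preserves $E\times C$, since $C$ is convex. Lemma 2.2(c), with $\rho=\gamma_S$, shows that it preserves the inequality $\gamma_S\le d$. Lemma 2.2(c), with $\rho=-q(\cdot-g_y)$, shows that it preserves the remaining inequalities, because $\delta_i-q(c_i-g_y)\le2\delta(y)$ by (9).

Thus the sets $\Theta_1\cdots\Theta_n(A)$ form a decreasing sequence of $\mathcal M$–closed subsets of $E\times C$, with intersection $A_\infty$. The $n$th of them contains $\Theta_1\cdots\Theta_n(G(S))$, which is full by Lemmas 1.2 and 2.2(d). By the compactness of $C$, the set $A_\infty$ has a point over every $x\in E$.

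Next, we show that
$$u=(x,x^*)\in A_\infty\ \text{ and }\ x\notin Z\quad\Longrightarrow\quad m_n(u)\to0.\tag{11}$$
Let $N\ge0$, and let $u_N$ lie over $y$. If $y\in Z$ then $u_N=g_y$, and (9) gives $q(u_N-c_i)\ge\delta_i$ for all $i$. Then every $\Theta_i$ fixes $u_N$, so $u=u_N$ and $x=y\in Z$, which is false. Therefore $\delta(y)>0$. Since $\delta$ is continuous, we can choose $j>N$ with $s_j$ so close to $y$ that
$$q(u_N-c_j)\le D\|y-s_j\|\le\delta_j/4.$$
By (9), Lemma 3.2 applies with $L=2$, and (11) follows.

Now let $u=(x,x^*)\in A_\infty$. If $x\in Z$ then $u=g_x$, which is monotonically related to $A$ by the definition of $A$. If $x\notin Z$ then (11) and Lemma 3.1 show that $u$ is monotonically related to $A_\infty$. So $A_\infty$ is monotone.

Finally, let $v^k=(x_k,x_k^*)\in A_\infty$ and $x_k\to x$. We claim that $\|x_k^*-x^*\|\to0$. If $x\in Z$, this is (10). Suppose that $x\notin Z$. Since $q(u-v^k)\to0$, (8) shows that $\lambda_i(v^k)\to\lambda_i(u)$ for each $i$. Applying (7) to $u$ and to $v^k$, we obtain, for each $n$,
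$$\limsup_k\|x_k^*-x^*\|\le D\,m_n(u).$$
The claim now follows from (11). Thus $A_\infty$ is the graph of a continuous monotone map $T\colon E\to C$. The other assertions hold because $A_\infty\subset A$. □

The following consequence is a continuous form of the Debrunner–Flor theorem.

**Corollary 4.2.** *Let $E$ be separable, $C\subset E^*$ be nonempty, weak\* compact and convex, $S$ be monotone with $R(S)\subset C$, and $\varepsilon>0$. Then there exists a continuous monotone map $T\colon E\to C$ such that*
$$x\in E\ \text{ and }\ (s,s^*)\in G(S)\quad\Longrightarrow\quad\langle x-s,Tx-s^*\rangle\ge-\varepsilon.$$
*If $S$ is maximal monotone, we can also arrange that $\gamma_S(x,Tx)\le\varepsilon$ for all $x\in E$.*

**Proof.** Let $P$ be as in Lemma 1.2. Apply Theorem 4.1 to $P$, any selection of $P$, and $\delta\equiv\varepsilon$. Then use (3). □

**Remark 4.3.** Let $E$ be separable and $p\colon E\to\mathbb R$ be convex and Lipschitz. The function $(x,x^*)\mapsto p(x)+p^*(x^*)$ dominates $\varphi_{\partial p}$ and is its own $@$–conjugate, so it is dominated by $\varphi_{\partial p}^@$. Hence Corollary 4.2 shows that *the $\varepsilon$–subdifferential of $p$ has a continuous monotone selection.*

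Suppose that $p=\|\cdot\|$ and that such a selection is the gradient of a function $h$. Then $h$ is of class $C^1$, and $h(x)\to\infty$ as $\|x\|\to\infty$. So $E$ has a $C^1$ bump function, which forces $E^*$ to be separable ([8, Theorem II.5.3]). In every separable space with nonseparable dual, it is therefore necessary to leave the class of subdifferentials.

**Example 4.4.** "Continuous" cannot be improved to "uniformly continuous" in Corollary 4.2. The argument is a standard symmetrization. Let $E=c_0$, $p(x):=\sup_nx_n$, $S:=\partial p$, $\varepsilon=\frac12$ and
$$C:=\partial p(0)=\{x^*\in\ell^1:x^*\ge0,\ \|x^*\|\le1\}.$$
Suppose that $T$ is as in Corollary 4.2 and is uniformly continuous. Taking $s=0$, we have $\langle x,Tx\rangle\ge p(x)-\frac12$ for all $x$. Choose $k\ge1$ so that $\|x-y\|\le1/k$ implies $\|Tx-Ty\|\le\frac1{16}$. Let $I_0,\dots,I_k$ be disjoint sets of indices with $|I_j|=16^j$. Averaging over the permutations of their union preserves these two properties, so we may assume that $T$ commutes with those permutations.

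Let $x$ equal $1-j/k$ on $I_j$ and vanish elsewhere. Form $y$ by lowering $x$ by $1/k$ on the sets $I_j$ with $j<k$ even. For these $j$, $Ty$ is constant on $I_j\cup I_{j+1}$. So the lowered sets have total mass at most $\frac1{16}$ for $Ty$, and at most $\frac18$ for $Tx$. The same holds for the sets $I_j$ with $j<k$ odd. Thus $\langle x,Tx\rangle\le\frac14$, although $p(x)=1$. This is a contradiction.

## 5. A substitute for the Yosida approximation

In this section, $S$ is an arbitrary maximal monotone multifunction. We use the convention $\operatorname{dist}(0,\emptyset)=\infty$.

**Theorem 5.1.** *Let $E$ be separable and $S\colon E\rightrightarrows E^*$ be maximal monotone. Then there exist continuous monotone maps $T_n\colon E\to nB^*$ $(n\ge1)$ with the following properties.*

(a) *If $x\in E$, $(s,s^*)\in G(S)$ and $\|s^*\|\le n$, then*
$$\langle x-s,T_nx-s^*\rangle\ge n^{-2}\big(\|T_nx\|-\|s^*\|\big)-n^{-3}\ge-2/n.$$

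(b) *For all $x\in E$, $\|T_nx\|\to\operatorname{dist}(0,Sx)$. If $x\in D(S)$, then every weak\* cluster point of $(T_nx)$ is an element of $Sx$ of least norm.*

(c) *$x^*\in Sx$ if, and only if, there exists a sequence $x_n\to x$ such that $T_nx_n\to x^*$ in the weak\* topology. In this case, $(x_n)$ can be chosen so that also $\|T_nx_n\|\to\|x^*\|$.*

**Proof.** (a) We work in $E\times\mathbb R$. The set
$$\big\{\big((s,0),(s^*,\|s^*\|)\big):\ (s,s^*)\in G(S),\ \|s^*\|\le n\big\}$$
is monotone, and its range lies in the weak\* compact convex set $C:=\{(x^*,t):\|x^*\|\le t\le n\}$. Let $V\colon E\times\mathbb R\to C$ be given by Corollary 4.2 with $\varepsilon=n^{-3}$, and write $V(x,-n^{-2})=(T_nx,t_n(x))$. Then $T_n$ is continuous and monotone and, for $(s,s^*)$ as in (a),
$$\langle x-s,T_nx-s^*\rangle-n^{-2}\big(t_n(x)-\|s^*\|\big)\ge-n^{-3}.$$
Since $t_n(x)\ge\|T_nx\|$, this gives (a).

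(b) If $s^*\in Sx$ and $n\ge\|s^*\|$, then (a) with $s=x$ gives $\|T_nx\|\le\|s^*\|+1/n$. On the other hand, (a) shows that a weak\* cluster point $x^*$ of any bounded subsequence of $(T_nx)$ makes $(x,x^*)$ monotonically related to $G(S)$, so that $x^*\in Sx$. These two facts and the weak\* lower semicontinuity of the norm give (b).

(c) Weak\* convergent sequences are bounded, so "if" follows from (a) and maximality.

Conversely, let $x^*\in Sx$. Let $(F_n)$ be an increasing sequence of finite–dimensional subspaces of $E$ with dense union. The map $z\mapsto(T_n(x+z)-x^*)|_{F_n}$ is continuous and monotone from $F_n$ into $F_n^*$. Its sum with the duality map of $F_n$ is therefore surjective (see [15]). So there exists $z_n\in F_n$ such that, with $x_n:=x+z_n$,
$$\langle z_n,T_nx_n-x^*\rangle=-\|z_n\|^2\quad\text{and}\quad\big\|(T_nx_n-x^*)|_{F_n}\big\|=\|z_n\|.$$
For $n\ge\|x^*\|$, (a) now gives $\|z_n\|^2\le2/n$ and $\|T_nx_n\|\le\|x^*\|+1/n$. Hence $x_n\to x$, $T_nx_n\to x^*$ in the weak\* topology, and $\|T_nx_n\|\to\|x^*\|$. □

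**Remark 5.2.** If $E^*$ is separable, then $E$ can be renormed so that the dual norm is locally uniformly convex (see [8, Chapter II]). With such a norm, $(T_nx)$ converges in norm for all $x\in D(S)$, and the convergence in (c) can be taken in norm. If $E^*$ is not separable, norm convergence in (c) is impossible for $G(S)=\{0\}\times E^*$, since each $T_n$ has separable range.

## 6. Selections on the interior of the domain

When $S$ is unbounded, $m_n(u)\to0$ no longer suffices to make the last term of (7) small. We will choose the centres so that the orbit grows strictly more slowly than $1/m_n(u)$.

**Theorem 6.1.** *Let $E$ be separable, $S\colon E\rightrightarrows E^*$ be monotone, $U:=\operatorname{int}D(S)\ne\emptyset$ and $\varepsilon>0$. Then there exists a continuous monotone map $T\colon U\to E^*$ such that*
$$x\in U\ \text{ and }\ (s,s^*)\in G(S)\quad\Longrightarrow\quad\langle x-s,Tx-s^*\rangle\ge-\varepsilon(1+\|x-s\|).\tag{12}$$

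**Proof.** After translating and replacing $S$ by $S/\varepsilon$, we may assume that $0\in U$, $0\in S0$ and $\varepsilon=1$. Let $P$ be a maximal monotone extension of $S+\partial\|\cdot\|$. Then $(0,0)\in G(P)$, and $P$ is locally bounded on $U$ by [17, Corollary 3.3]. Let
$$A:=\{u:\psi_P(u)\le1\}\quad\text{and}\quad w:=q+2.$$
If $(x,Tx)\in A$ then (12) holds at $x$, since $\partial\|\cdot\|$ has nonempty values contained in $B^*$. So it is enough to find a continuous monotone map on $U$ whose graph lies in $A$. Testing against $(0,0)$ shows that $w\ge1$ on $A$. By (5), $q(u-v)\ge-4$ for all $u,v\in A$.

*Step 1: two bounds.* For $k\ge1$, let
$$A^k:=\{u:\ q(u-g)\ge-1\text{ for all }g\in G(P)\cap(E\times kB^*)\}.$$
These sets decrease to $A$. Let $x\in U$, and choose $r>0$ and an integer $K\ge1$ such that $x+2rB\subset U$ and $P(x+2rB)\subset KB^*$. Testing against points over $y+rB$ gives
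$$(y,y^*)\in A^K\ \text{ and }\ \|y-x\|\le r\quad\Longrightarrow\quad\|y^*\|\le K+1/r.\tag{13}$$

We also claim that there is a constant $M$ such that
$$u=(y,y^*)\in A\quad\Longrightarrow\quad\|y^*\|\le Mw(u).\tag{14}$$
Take $r$ and $K$ as above for $x=0$. If $\|y\|\ge2r$, let $s:=ry/\|y\|$, $s^*\in Ss$ and $j\in\partial\|\cdot\|(s)$. Then
$$(1-r/\|y\|)\langle y,y^*-s^*-j\rangle\ge-1,\qquad\langle y,s^*\rangle\ge0\qquad\text{and}\qquad\langle y,j\rangle=\|y\|,$$
from which $w(u)\ge\|y\|$. Thus $\|y\|\le(1+2r)w(u)$ in all cases. Now, for any $s\in rB$ and $s^*\in Ps$,
$$\langle s,y^*\rangle\le1+q(u)-\langle y-s,s^*\rangle\le w(u)+K(\|y\|+r).$$
Taking the supremum over $s$ gives (14).

*Step 2: the centres.* Call $c\in E\times E^*$ *admissible* if $\psi_P(c)\le\frac12$ and
$$v\in A\ \text{ and }\ q(v-c)\le\tfrac12\quad\Longrightarrow\quad w(v)\le500\,w(c).\tag{15}$$
We claim that, for every $u\in A$, there is an admissible $c$ such that $q(u-c)<\frac18$.

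Let $\eta:=\frac1{50}$. Since $\psi_P(u)\ge0$, there exists $g\in G(P)$ with $q(u-g)\le\eta$. Put $a:=\frac14u+\frac34g$. From (1), (4) and $w(g)\ge2$,
$$\psi_P(a)\le\tfrac14+\eta,\qquad q(u-a)\le\eta\qquad\text{and}\qquad w(a)\ge\tfrac14w(u).$$
In particular, $a\in A$. Let $t:=\eta/w(a)\le\eta$ and $c:=(1-t)a$. By (4), $\psi_P(c)\le\frac14+2\eta\le\frac12$. Also $w(c)=(1-t)^2q(a)+2\ge\frac12w(a)$. For every $v$, (1) gives
$$q(v-c)=(1-t)q(v-a)+tq(v)-t(1-t)q(a).$$
With $v=u$, this yields $q(u-c)\le\eta+4\eta+\eta<\frac18$. If $v\in A$ and $q(v-c)\le\frac12$, it yields $tq(v)\le\frac12+4+\eta$, and so $tw(v)\le5$. Then $w(v)\le250\,w(a)\le500\,w(c)$. This proves the claim.

Each set $E\times kB^*$ is separable and metrizable for $\mathcal M$, and $q(u-\cdot)$ is $\mathcal M$–continuous on it. So there is a countable set of admissible points which suffices in the claim for all $u\in A$. List this set as a sequence $(c_i)$ in which each point occurs infinitely often, and let $\Theta_i$ be the pinch with centre $c_i$ and threshold $\frac12$.

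Since $\psi_P(c_i)\le\frac12$, Lemma 2.2(c) shows that $\Theta_i(A^k)\subset A^k$ for all $i$ and $k$. By (5), $q(c_i-c_j)\ge-2$. Thus Lemma 3.2, with $L=5$, shows that $m_n(u)\to0$ for all $u\in A_\infty$. By Lemma 3.1, $A_\infty$ is monotone and satisfies (8).

*Step 3: $A_\infty$ has a point over each $x\in U$.* By Lemma 1.2, there is a full set $G_k$ containing $G(P)\cap(E\times kB^*)$. Clearly $G_k\subset A^k$. By Lemma 2.2(d), there is a point $u^k=(x,x_k^*)$ in $\Theta_1\cdots\Theta_k(G_k)$. Its orbit satisfies $u_n^k\in A^k$ for $0\le n\le k$.

From (13), the sequence $(x_k^*)$ is bounded. Let $x^*$ be a weak\* cluster point of it, and $u:=(x,x^*)$. By Lemma 2.2(a), $u_n\in A^k$ for all $n$ and $k$. Hence $u\in A_\infty$.

*Step 4: continuity.* Let $u\in A_\infty$, and write $\lambda_i=\lambda_i(u)$. From (1),
$$w(u_{i-1})=\lambda_iw(u_i)+(1-\lambda_i)\big[w(c_i)-\lambda_iq(u_i-c_i)\big].$$
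If $\lambda_i<1$ then $q(u_i-c_i)\le\frac12$. Since $w(c_i)\ge\frac32$, (15) shows that the bracket is then at least $\frac23w(c_i)\ge w(u_i)/750$. So, in all cases,
$$w(u_{i-1})\ge\lambda_i\Big(1+\frac{1-\lambda_i}{750}\Big)w(u_i).$$
Writing $u_n=(y_n,y_n^*)$, and using (14), we obtain
$$m_n(u)\|y_n^*\|\le M\pi_n(u)w(u),\qquad\text{where}\qquad\pi_n(u):=\prod_{i=1}^n\Big(1+\frac{1-\lambda_i(u)}{750}\Big)^{-1}.\tag{16}$$
Since $m_n(u)\to0$ and $\lambda_i\ge\frac12$, we have $\sum_i(1-\lambda_i)=\infty$. Hence $\pi_n(u)\to0$.

Now let $u=(x,x^*)\in A_\infty$ with $x\in U$, and let $v^k=(x_k,x_k^*)\in A_\infty$ with $x_k\to x$. By (13), $(x_k^*)$ is bounded. So $W:=\sup_kw(v^k)<\infty$ and $q(u-v^k)\to0$. By (8), $\lambda_i(v^k)\to\lambda_i(u)$ for each $i$. From (7) and (16),
$$\limsup_k\|x_k^*-x^*\|\le M\pi_n(u)\big(w(u)+W\big)$$
for each $n$, and so $\|x_k^*-x^*\|\to0$. Thus the part of $A_\infty$ over $U$ is the graph of a continuous monotone map. □

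**Remark 6.2.** If $x+rB\subset U$, then (12) and the separation theorem give
$$Tx\in\overline{\operatorname{co}}^{\,w^*}S(x+rB)+\varepsilon(1+1/r)B^*.$$
So $T$ approximates $S$ in much the same way as a mollification does in finite dimensions. If $D(S)$ is bounded, then a change of $\varepsilon$ turns (12) into $\psi_S(x,Tx)\le\varepsilon$.

## 7. Continuous monotone extensions

Let $S$ be monotone, and $\nu$ be a finitely supported probability measure on $G(S)$. We write $\bar\nu$ for its barycentre, and put
$$\sigma(\nu):=\int q\,d\nu-q(\bar\nu)=\frac12\iint q(g-g')\,d\nu(g)\,d\nu(g')\ge0.$$
For all $u\in E\times E^*$,
$$\int q(u-g)\,d\nu(g)=\sigma(\nu)+q(u-\bar\nu).\tag{17}$$
Since $\varphi_S^@$ is convex and agrees with $q$ on $G(S)$, we have $0\le\gamma_S(\bar\nu)\le\sigma(\nu)$.

**Theorem 7.1.** *Let $E$ be separable, and $S\colon E\rightrightarrows E^*$ be monotone with $\emptyset\ne R(S)\subset MB^*$. Then the following conditions are equivalent.*

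(a) *There exists a continuous monotone map $T\colon E\to E^*$ such that $G(S)\subset G(T)$.*

(b) *If $(x_n)$ converges and $\gamma_S(x_n,x_n^*)\to0$, then $(x_n^*)$ converges in norm.*

(c) *If $\nu_n$ are finitely supported probability measures on $G(S)$, $\bar\nu_n=(x_n,x_n^*)$, $(x_n)$ converges and $\sigma(\nu_n)\to0$, then $(x_n^*)$ converges in norm.*

*If these conditions hold and $L>M$, then $T$ can be chosen with range in $LB^*$.*

Theorem 7.1 is a counterpart for monotone maps of the extension theorems of Azagra–Mudarra [1] for gradients of convex functions. We have not found it in the literature even for $E=\mathbb R^n$.

To prove it, we need a tolerance function which vanishes only where $S$ determines its extensions. This is supplied by Lemma 7.2, whose proof follows the minimax approach of Simons [16] and uses a skew–symmetric function in the spirit of Krauss [12]. Fix $L>M$. For $x\in E$ and $\eta>0$, let $N_\eta(x)$ be the weak\* closure of
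$$\{z^*:\ (z,z^*)=\bar\nu\ \text{ and }\ \sigma(\nu)+(L-M)\|x-z\|\le\eta\ \text{ for some }\nu\},$$
where $\nu$ ranges over the finitely supported probability measures on $G(S)$. The set $N_\eta(x)$ is weak\* compact, and may be empty.

**Lemma 7.2.** *Let $S$ be monotone with $\emptyset\ne R(S)\subset MB^*$. Then there exist $f\colon E\to LB^*$ and $\beta\colon E\to[0,1]$ such that:*

(a) *$\langle x-y,f(x)-f(y)\rangle\ge(\beta(x)-\beta(y))^2$ for all $x,y\in E$;*

(b) *$\beta=0$ on $D(S)$;*

(c) *if $\beta(x)<\tau\le\frac12$, then $f(x)\in N_\eta(x)+2L\tau B^*$, where $\eta:=2\tau(1+2L\|x\|)$.*

**Proof.** Let $F=\{(s_i,s_i^*):1\le i\le k\}$ be a nonempty finite subset of $G(S)$. Let $Y$ be the set of triples $z=(\mu,b,v^*)$ in $\mathbb R_+^k\times\mathbb R_+\times E^*$ such that $\sum_i\mu_i+b=1$ and $\|v^*\|\le Lb$. This set is convex, and is compact when $E^*$ has its weak\* topology. Put
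$$z^\sharp:=\sum_i\mu_is_i^*+v^*\in LB^*.$$
For $z=(\mu,b,v^*)$ and $z'=(\mu',b',v'^*)$, let
$$a(z,z'):=-\tfrac12\sum_{i,j}\mu_i\mu_j'\langle s_i+s_j,s_i^*-s_j^*\rangle+\sum_j\mu_j'\langle s_j,bs_j^*-v^*\rangle-\sum_i\mu_i\langle s_i,b's_i^*-v'^*\rangle.$$
Then $a(z',z)=-a(z,z')$. For $x\in E$, define
$$H_x(z,z'):=\langle x,z^\sharp-z'^\sharp\rangle+a(z,z')+b'(b'-b).$$
This function is affine and continuous in $z$, convex and continuous in $z'$, and zero when $z=z'$. By the minimax theorem [18],
$$\min_{z'}\max_zH_x(z,z')=\max_z\min_{z'}H_x(z,z')\le0.$$
So there exists $z'\in Y$ such that $H_x(z,z')\le0$ for all $z\in Y$. We call such a $z'$ an *equilibrium at $x$*.

If $z$ and $z'$ are equilibria at $x$ and $y$ respectively, then adding the inequalities $H_x(z',z)\le0$ and $H_y(z,z')\le0$ gives
$$\langle x-y,z^\sharp-z'^\sharp\rangle\ge(b-b')^2.\tag{18}$$
If $e_j$ is the $j$th unit vector of $\mathbb R^k$, then
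$$H_{s_j}\big(z,(e_j,0,0)\big)=-\tfrac12\sum_i\mu_i\langle s_i-s_j,s_i^*-s_j^*\rangle\le0.$$
Thus $(e_j,0,0)$ is an equilibrium at $s_j$. By (18), every equilibrium at $s_j$ has $b=0$.

Now let $z=(\mu,b,v^*)$ be an equilibrium at $x$, with $b\le\frac12$. For $w^*\in LB^*$, the inequality $H_x((0,1,w^*),z)\le0$ reads
$$\sum_j\mu_j\langle x-s_j,w^*-s_j^*\rangle+\langle x,bw^*-v^*\rangle\le b(1-b).$$
Let $\nu$ be the probability measure on $F$ with weights $\mu_j/(1-b)$, and write $\bar\nu=(\bar s,\bar s^*)$. By (17),
$$\sigma(\nu)+\langle x-\bar s,w^*-\bar s^*\rangle\le2b(1+2L\|x\|).$$
Taking the supremum over $w^*$, and noting that $z^\sharp-\bar s^*=v^*-b\bar s^*$, we obtain
$$\sigma(\nu)+(L-M)\|x-\bar s\|\le2b(1+2L\|x\|)\quad\text{and}\quad\|z^\sharp-\bar s^*\|\le2Lb.\tag{19}$$

For each $F$ and each $x\in E$, choose an equilibrium at $x$. Fix an ultrafilter on the nonempty finite subsets of $G(S)$ which contains $\{F:F\supset F_0\}$ for every finite $F_0\subset G(S)$. Let $f(x)$ be the weak\* limit of the corresponding $z^\sharp$ along this ultrafilter, and $\beta(x)$ be the limit of the corresponding $b$. Then (a) follows from (18), and (b) from the observation after (18). Finally, (c) follows from (19), because $N_\eta(x)+2L\tau B^*$ is weak\* compact. □

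**Proof of Theorem 7.1.** ((a)⟹(b)) Let $x_n\to x$ and $\gamma_n:=\gamma_S(x_n,x_n^*)\to0$. By (3), $\psi_T(x_n,x_n^*)\le\gamma_n$. Testing against the points of $G(T)$ over $x_n+rB$ shows that, if $\|x_n-x\|\le r$, then
$$\|x_n^*-Tx\|\le\gamma_n/r+\sup\{\|Ty-Tx\|:\|y-x\|\le2r\}.$$
Hence $\|x_n^*-Tx\|\to0$.

((b)⟹(c)) This holds because $0\le\gamma_S(\bar\nu)\le\sigma(\nu)$.

((c)⟹(a)) We first note that
$$x\in E\quad\Longrightarrow\quad\operatorname{diam}N_\eta(x)\to0\ \text{ as }\eta\to0,\tag{20}$$
where the empty set has diameter $0$. Indeed, weak\* closure does not increase diameters, so if (20) failed we could interlace two sequences of measures to contradict (c).

Let $f$ and $\beta$ be as in Lemma 7.2. By Lemma 7.2(a), $f$ is monotone and $(\beta(x)-\beta(y))^2\le2L\|x-y\|$. So $\delta:=\beta^2/2$ is bounded and continuous. It satisfies (9), because
$$\tfrac12\beta(x)^2\le(\beta(x)-\beta(y))^2+\beta(y)^2.$$

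Suppose that $\beta(x)=0$, and let $\eta>0$. We have $N_{\eta/2}(y)\subset N_\eta(x)$ whenever $(L-M)\|x-y\|\le\eta/2$. Thus Lemma 7.2(c) and the continuity of $\beta$ show that
$$f(y)\in N_\eta(x)+\eta B^*\tag{21}$$
for all $y$ in a neighbourhood of $x$. By (20), $f$ is continuous at $x$.

If $(s,s^*)\in G(S)$, then $\beta(s)=0$ and $s^*\in N_\eta(s)$ for all $\eta>0$. So (20) and (21) give $f(s)=s^*$.

By Lemma 1.2, $f$ is a selection of a maximal monotone multifunction with range in $LB^*$. Theorem 4.1 now provides a continuous monotone map $T\colon E\to LB^*$ which agrees with $f$ wherever $\beta=0$. In particular, $G(S)\subset G(T)$. □

**Corollary 7.3.** *Let $E$ be separable, $\emptyset\ne D\subset E$, and $h\colon D\to E^*$ be bounded, continuous and monotone. Then $h$ extends to a continuous monotone map on $E$ in each of the following cases:*

(a) *$D$ is compact and $h$ is strictly monotone;*

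(b) *$D$ is closed and convex and, for $x_n,x\in D$, $\langle x_n-x,h(x_n)-h(x)\rangle\to0$ implies that $x_n\to x$.*

**Proof.** Let $\nu_n$ be as in Theorem 7.1(c), with $x_n\to x$, and regard the $\nu_n$ as measures on $D$. Put $k(s,t):=\langle s-t,h(s)-h(t)\rangle$. Since $h$ is bounded and continuous, it is enough to show that $x\in D$ and that $\nu_n(V)\to1$ for every neighbourhood $V$ of $x$ in $D$.

In case (a), any weak limit $\nu$ of a subsequence satisfies $\iint k\,d\nu\,d\nu=0$. So $\nu$ is a point mass, necessarily at $x$.

In case (b), $x\in D$ by convexity and closedness, and (17) gives $\int k(s,x)\,d\nu_n(s)\to0$. By hypothesis, $k(\cdot,x)$ is bounded away from zero outside $V$. □

**Example 7.4.** Continuity and monotonicity alone do not suffice, even for a polynomial map on a rectangle. On $D:=[-1,0]\times[-1,1]\subset\mathbb R^2$, let $h(s,t):=(t^2,-2st)$. Then
$$\langle(s,t)-(s',t'),\,h(s,t)-h(s',t')\rangle=-(s+s')(t-t')^2\ge0,$$
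so $h$ is monotone. The uniform measure $\nu$ on the two points of $G(h)$ over $(0,\pm1)$ has $\sigma(\nu)=0$ and $\bar\nu=((0,0),(1,0))$. However, $h(0,0)=(0,0)$. Thus Theorem 7.1(c) fails, and $h$ has no continuous monotone extension to $\mathbb R^2$.

We close with three questions that our arguments leave open.

**Problem 7.5.** Is Corollary 4.2 true in every Banach space?

**Problem 7.6.** Can the term $\|x-s\|$ always be removed from (12)?

**Problem 7.7.** What is the correct form of Theorem 7.1 when $R(S)$ is unbounded?
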